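# Church's Type Theory with Disquotation and Reflection Has Exactly the Strength of Zermelo Set Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper measures what simple type theory gains from evaluating its own expressions. We start from Church's type theory over the natural numbers and add evaluation operators at every type. The operators apply to closed expressions and are stratified into finite levels, so that every closed expression of the extended language can be quoted and evaluated. Their only axiom schema is the law of disquotation, and the extension is conservative. We prove that one application of uniform reflection turns this system into Zermelo set theory: a sentence, with or without evaluations, is provable if and only if Zermelo set theory proves it true in the standard model. Every countable general model is the type hierarchy of a model of Zermelo set theory. The correspondence holds level by level, with $k$ levels of evaluation matching $k$ nested blocks of unbounded quantifiers in the separation axioms. If evaluation is confined to one type, as in Tarski's hierarchy of truth predicates, the first of our levels proves the whole resulting system consistent.

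**Keywords:** Church's type theory, quotation, evaluation, disquotation, reflection, Zermelo set theory.

## 1 Introduction

A logic that can refer to its own expressions lets us verify an algorithm on syntax once and then use it in proofs. In simple type theory this is normally done for one fragment of the language at a time, by defining an interpreter for the fragment. Farmer [7] proposed instead the *replete approach*, in which quotation and evaluation are built into the logic and cover its whole language. His logic $\mathcal Q_0^{\rm uqe}$ was followed by $\mathrm{CTT_{qe}}$ [8] and its implementation HOL Light QE [3].

The completeness results stated in these papers cover only formulas without evaluations. Two problems remain.

1. *Strength Problem.* When a logic with evaluation is allowed to reflect on its own proofs, what can it prove that type theory cannot?

2. *Adequacy Problem.* No effective system proves every sentence that is true in the standard model. Is there a short list of principles that proves everything about evaluation that a natural metatheory can verify?

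We solve both problems for a replete type theory over the natural numbers in which evaluation applies to closed expressions and is stratified into finite levels. The system $\mathcal D$ adds the law of disquotation to Church's type theory, and it is conservative. The system $\mathcal R$ adds the uniform reflection schema for $\mathcal D$. Restricting both schemas to formulas of level at most $k$ gives $\mathcal R_k$.

On the other side, $Z$ is Zermelo set theory. Its fragment $Z_k$, defined in section 3.2, allows $k$ nested blocks of unbounded quantifiers in separation axioms. We put $\mathcal R_\infty=\mathcal R$ and $Z_\infty=Z$. The set-theoretic sentence $A^Z$ says that $A$ holds in the standard model.

**Main Theorem.** *Let $1\le k\le\infty$.*

1. *For every sentence $A$ of level at most $k$, $\mathcal R_k\vdash A$ if and only if $Z_k\vdash A^Z$.*
2. *Up to isomorphism, the countable general models of $\mathcal R_k$ are exactly the type hierarchies of countable models of $Z_k$.*
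3. *Let $\mathsf{Lim}$ say that every set belongs to a finitely iterated power set of $\omega$. Then $A\mapsto A^Z$ has an inverse translation on all set-theoretic sentences, up to provable equivalence in $\mathcal R$ and in $Z+\mathsf{Lim}$.*

The link is that evaluation simulates quantification over all types. Type theory cannot say that some object, of some type, satisfies $\psi$. With evaluation it can say that, for some number $m$, the expression "some object of the $m$-th type satisfies $\psi$" evaluates to true. If $\psi$ has parameters, a predicate must be evaluated instead of a sentence. If such quantifiers are nested, the evaluated expressions contain further evaluations, at unboundedly many types. Reflection makes the simulated quantifiers obey the laws of logic, and comprehension then becomes full separation.

Sections 2–4 give the syntax, semantics, and proof system. Section 5 proves soundness, section 6 draws the consequences of reflection that we need, and section 7 proves completeness. Section 8 gives the inverse translation and other applications. Section 9 discusses related and future work.

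## 2 Syntax

### 2.1 Symbols

The *types* are generated from $o$ (truth values) and $\epsilon$ (natural numbers) by forming function types $\alpha\to\beta$. Numbers serve both as individuals and as syntactic values. Each type has denumerably many variables. The primitive constants are:

1. Equality $\mathsf Q_\alpha:\alpha\to\alpha\to o$ and description $\iota_\alpha:(\alpha\to o)\to\alpha$, for each $\alpha$.
2. Zero $0:\epsilon$ and successor $\mathsf s:\epsilon\to\epsilon$.
3. Evaluation $\mathsf{ev}^j_\alpha:\epsilon\to\alpha$, for each $\alpha$ and each integer $j\ge1$.

### 2.2 Wffs

*Wffs* are built from variables and constants by application and abstraction. The truth values $T,F$, the connectives, and the quantifiers are defined from equality as in Andrews' system $\mathcal Q_0$ [1, §51]. A *term* is a closed wff, and a *sentence* is a term of type $o$.

The *level* of a wff is the largest $j$ such that some $\mathsf{ev}^j_\alpha$ occurs in it, or $0$ if there is none. The *default terms* are $\bot_o=F$, $\bot_\epsilon=0$, and $\bot_{\alpha\to\beta}=\lambda x_\alpha\,\bot_\beta$.

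We identify types, wffs, and proofs with their numbers under a standard Gödel numbering in which proper parts receive smaller numbers. The numeral for $n$ is $\bar n$. The *quotation* $\ulcorner A\urcorner$ is the numeral for $A$, so it has level $0$ whatever $A$ is. Put

$$\mathrm{dec}^j_\alpha(n)=\begin{cases}n&\text{if $n$ is a term of type $\alpha$ and level $<j$,}\\ \bot_\alpha&\text{otherwise.}\end{cases}$$

Each primitive recursive function $g$ is represented in the usual way by a term $\mathsf g$ of level $0$ whose recursion equations are provable in the base system of section 4.

**Note 1 (Comparison with $\mathcal Q_0^{\rm uqe}$).** As in [7], every wff can be quoted and there is evaluation at every type. The evaluation operator of [7] corresponds to our level $1$. The higher levels, which follow Tarski [21], make every term evaluable by some operator. We use default values in place of undefinedness. We evaluate an open wff by evaluating its abstraction and applying the result, so substitution and renaming of bound variables are the ordinary ones.

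## 3 Semantics

### 3.1 General Models

General models are those of Henkin [14]. We write $M_\alpha$ for the domain of type $\alpha$ in a general model $M$. We use Henkin's theorem in the following form: in a countable language, a sentence is provable in $\mathcal Q_0$ from a set of sentences if and only if it holds in every countable general model of that set [1, §§54–55].

### 3.2 Zermelo Set Theory

The language of set theory has $\in$, $=$, a constant $\omega$, and a function symbol $\wp$ for the power set. A quantifier is *bounded* if it has the form $\exists x\in t$ or $\forall x\in t$, where $t$ is a term without $x$. Let $\Phi_0$ consist of the *bounded formulas*, those in which all quantifiers are bounded. Let $\Phi_{j+1}$ be the closure of

$$\Phi_j\cup\{\exists x_1\cdots\exists x_r\,\varphi:\varphi\in\Phi_j\}$$

under connectives and bounded quantifiers. We read an unbounded block $\forall\vec x$ as $\neg\exists\vec x\neg$.

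For finite $k\ge1$, the axioms of $Z_k$ are:

1. Extensionality, Pairing, Union, and Power Set.
2. Infinity: $\omega$ is the least inductive set.
3. Separation for formulas in $\Phi_{k-1}$, with arbitrary parameters.
4. The existence of $\{x\in\wp^m(\omega):\varphi(x)\}$, for each $m\geq 0$ and each $\varphi\in\Phi_k$ with no free variable other than $x$.

The last two schemas can be written as sentences of $\Phi_k$. The union of the $Z_k$ is Zermelo set theory $Z=Z_\infty$, without choice or foundation. When $k=\infty$, indices $j\le k$ are understood to be finite.

The theory $Z_1$ allows recursion on $\omega$ when the values lie in a given set and the step is given by a bounded formula. Primitive recursive relations are expressed by bounded formulas.

Write $P_n$ for the $n$-th iterated power set of $\omega$, where $n$ is now a variable. The formula $y=P_n$ is bounded, since the sequence $P_0,\dots,P_n$ belongs to $\wp^4(y)$. Schema 4 gives induction for $\exists y\,(y=P_n)$, so $Z_1$ proves that every $P_n$ exists. These sets are transitive and increasing. The axiom $\mathsf{Lim}$ is $\forall x\,\exists n\in\omega\ (x\in P_n)$.

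### 3.3 The Standard Model

We now describe the standard model inside set theory. Let $D_o=\{0,1\}$ and $D_\epsilon=\omega$, and let $D_{\alpha\to\beta}$ be the set of all functions from $D_\alpha$ to $D_\beta$. Put

$$r(o)=r(\epsilon)=0,\qquad r(\alpha\to\beta)=\max(r(\alpha),r(\beta))+3.$$

Then $D_\alpha\subseteq P_{r(\alpha)}$. The *height* of a wff is the largest $r(\alpha)$ such that it has a subwff of type $\alpha$.

The domains need not form a set, so we evaluate wffs one height at a time. By recursion on $j$ in the metatheory, we define *$(j,n)$-tables* and a formula $\mathrm{Val}_j$.

A $(j,n)$-table is a function $V$ on the pairs $(A,\rho)$ of the following kind. The wff $A$ has level at most $j$ and height at most $n$. The assignment $\rho$ gives values in the appropriate domains to finitely many variables of height at most $n$, including the free variables of $A$. We require:

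1. $V$ obeys the usual clauses for variables, application, and abstraction, and it gives $\mathsf Q_\alpha$, $0$, and $\mathsf s$ their usual meanings.
2. $\iota_\alpha$ sends the characteristic function of $\{a\}$ to $a$. It sends every other argument to the default element of $D_\alpha$, which is $0$ at base types and the constant function with default value at function types.
3. For $1\le i\le j$, the constant $\mathsf{ev}^i_\alpha$ is interpreted by a function $e\in D_{\epsilon\to\alpha}$ such that $\mathrm{Val}_{i-1}(\mathrm{dec}^i_\alpha(m),e(m))$ for all $m\in\omega$.

Let $\mathrm{Val}^*_j(c,a,y)$ say that, for some $n$, $y=P_n$ and some $(j,n)$-table $V$ has $V(c,\emptyset)=a$. Let $\mathrm{Val}_j(c,a)$ be $\exists y\,\mathrm{Val}^*_j(c,a,y)$.

The assignments, the table, and the sequence of domains involved all lie in a fixed finite iterate of $\wp$ applied to $y$. So the only unbounded quantifiers in $\mathrm{Val}^*_j$ are those inside the formulas $\mathrm{Val}_{i-1}$. Consequently

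$$\mathrm{Val}^*_j\in\Phi_j\qquad\text{and}\qquad\mathrm{Val}_j\in\Phi_{j+1}.$$

**Lemma 3.3.1 (Tables).** *Let $0\le j<k$. Then $Z_k$ proves that there is exactly one $(j,n)$-table for every $n$, and that it extends the $(j',n')$-table whenever $j'\le j$ and $n'\le n$.*

**Proof.** We use induction on $j$ in the metatheory. Fix $n$ and $1\le i\le j$. Separation for $\Phi_j$, with $P_n$ as a parameter, gives the set of triples $(\alpha,m,a)$ such that $r(\epsilon\to\alpha)\le n$, $a\in P_n$, and $\mathrm{Val}_{i-1}(\mathrm{dec}^i_\alpha(m),a)$. By the induction hypothesis, this set codes functions that satisfy clause 3, and they are the only such functions.

With the constants interpreted, the table is obtained by recursion on wffs within a fixed set. Uniqueness and agreement follow by induction on wffs. Both steps need only bounded separation. □

Thus, for $j<k$, $Z_k$ proves that every term $c$ of level at most $j$ has a unique value $|c|$, and that $|c\,d|=|c|(|d|)$.

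For each particular type $\alpha$ and each $1\le j\le k$, $Z_k$ also proves the existence of the function

$$E^j_\alpha:\omega\to D_\alpha,\qquad E^j_\alpha(m)=|\mathrm{dec}^j_\alpha(m)|.$$

Indeed, its graph is a subset of a fixed iterate of $\wp$ applied to $\omega$, and it is defined without parameters by a formula in $\Phi_k$.

For a formula $A$ of level at most $k$, let $A^Z$ be its set-theoretic reading: variables of type $\alpha$ range over $D_\alpha$, the constant $\mathsf{ev}^j_\alpha$ denotes $E^j_\alpha$, and the other constants are read as in a table. At level $0$ this is the usual reading of finite-order arithmetic.

Each model $W$ of $Z_k$ has a *type hierarchy* $\mathrm{Ty}_k(W)$. It is the general model with domains $D^W_\alpha$ and these interpretations of the constants of level at most $k$. A sentence $A$ holds in it exactly when $W\models A^Z$.

## 4 Proof System

### 4.1 Axioms and Rules of Inference

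The *base system* has Rule R (replacement of equals) and Axioms 1–4 of $\mathcal Q_0$ [1, §51], applied to all wffs of our language. It also has the universal closures of the following formulas.

**Description.** $\iota_\alpha(\mathsf Q_\alpha x)=x$, and $\neg\exists x\,[p=\mathsf Q_\alpha x]\supset\iota_\alpha p=\bot_\alpha$.

**Numbers.** $\mathsf sx\ne0$, $\ \mathsf sx=\mathsf sy\supset x=y$, and $[p\,0\wedge\forall x\,[p\,x\supset p(\mathsf sx)]]\supset\forall x\,p\,x$.

The derived rules of [1, §52] include classical many-sorted first-order logic with equality and $\beta\eta$-conversion. They are established by primitive recursive transformations of proofs, uniformly in the types and wffs involved. Hence Peano arithmetic (PA) proves that they hold, and we use this fact freely.

The system $\mathcal D$ adds one schema, for all $j\geq 1$, $\alpha$, and $n$.

**Disquotation.** $\mathsf{ev}^j_\alpha\,\bar n=\mathrm{dec}^j_\alpha(n)$.

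In particular, $\mathsf{ev}^j_\alpha\ulcorner A\urcorner=A$ is an axiom for every term $A$ of type $\alpha$ and level less than $j$. Let $\mathcal D_k$ be the restriction of $\mathcal D$ to wffs of level at most $k$. Then $\mathcal D_0$ is ordinary Church's type theory over the natural numbers.

Let $\mathsf{Thm}$ be the usual formula of level $0$ that expresses provability in $\mathcal D$. For a formula $A(x)$ whose only free variable is $x_\epsilon$, let $\ulcorner A(\dot x)\urcorner$ represent the function that sends $m$ to $A(\bar m)$.

**Reflection.** $\forall x\,[\mathsf{Thm}\ulcorner A(\dot x)\urcorner\supset A(x)]$.

The system $\mathcal R_k$ is $\mathcal D_k$ together with Reflection for all $A$ of level at most $k$, and $\mathcal R=\mathcal R_\infty$. Reflection for formulas with several number variables follows by coding tuples.

**Note 2 (Reflection as a Rule).** By an observation of Feferman [9], the schema is equivalent to the rule that infers $\forall x\,A(x)$ from $\forall x\,\mathsf{Thm}\ulcorner A(\dot x)\urcorner$. This rule allows us to trust a verified generator of proofs without running it. Reflection is not iterated here: $\mathsf{Thm}$ always refers to $\mathcal D$.

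### 4.2 Conservativity of Disquotation

**Lemma 4.2.1 (Conservativity).** *Every theorem of $\mathcal D$ of level at most $k$ is a theorem of $\mathcal D_k$. This is provable in PA.*

**Proof.** Let $l>k$ be the highest level in a proof. Suppose that the proof uses Disquotation for $\mathsf{ev}^l_\alpha$ at the distinct numbers $n_1,\dots,n_s$. Replace $\mathsf{ev}^l_\alpha$ throughout by

$$\lambda x\ \iota_\alpha\,\lambda y\bigvee_{i\le s}\,[x=\bar n_i\wedge y=\mathrm{dec}^l_\alpha(n_i)],$$

and do the same for the other constants of level $l$. The replacing terms have level less than $l$. Applications of Rule R are preserved. The base axioms and the Disquotation axioms of level $l$ become theorems of $\mathcal D_{l-1}$. The conclusion and the other Disquotation axioms are unchanged, since quotations are numerals. Repeating this primitive recursive transformation gives a proof in $\mathcal D_k$. □

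**Note 3 (The System of [7]).** We do not build on the proof system of [7], because its specifications as written have no general model. There the constant $\mathsf{cleanse}$ counts as evaluation-free, although its Specification 8.7 invokes evaluation. If $C$ is closed and evaluation-free and denotes $\ulcorner T\urcorner$ or $\ulcorner F\urcorner$, Specification 8 gives $\mathsf{cleanse}\,[\mathsf{eval}\,\ulcorner C\urcorner\,\ulcorner x_o\urcorner]=C$. Now take $C=G\ulcorner G\urcorner$, where $G$ is

$$\lambda u_\epsilon\ \mathsf{if}\ \big[\mathsf{cleanse}\,[\mathsf{eval}\,[\mathsf{app}\,u\,[\mathsf{quot}\,u]]\,\ulcorner x_o\urcorner]=\ulcorner T\urcorner\big]\ \ulcorner F\urcorner\ \ulcorner T\urcorner .$$

Then $C$ denotes $\ulcorner T\urcorner$ if and only if it does not. No result of [7] is used below.

## 5 Soundness

### 5.1 Disquotation

**Lemma 5.1.1.** *If $0\le j<k$, then $Z_k$ proves that every sentence provable in $\mathcal D_j$ has value $1$.*

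**Proof.** Choose $n$ at least as large as every height in the given proof. We show by induction along the proof that each line has value $1$ under all assignments in the $(j,n)$-table. The induction formula is bounded, with the table as a parameter. For the base system this is the usual soundness argument. The Disquotation axioms have value $1$ by clause 3 in the definition of a table and Lemma 3.3.1. □

### 5.2 Soundness Theorem

**Theorem 5.2.1 (Soundness).** *Let $1\le k\le\infty$. If $W\models Z_k$, then $\mathrm{Ty}_k(W)\models\mathcal R_k$.*

**Proof.** We may assume that $k$ is finite. The axioms of $\mathcal D_k$ hold by construction. Fix a formula $A(x)$ of level at most $k$, and work in $Z_k$.

Suppose that $A(\bar m)$ is provable in $\mathcal D$. By Lemma 4.2.1 it has a proof $\pi$ in $\mathcal D_k$. Let $n$ bound the heights in $\pi$, and let $V$ be the $(k-1,n)$-table.

We cannot assume that $E^k_\alpha$ exists for every type $\alpha$ occurring in $\pi$, so we interpret the constants $\mathsf{ev}^k_\alpha$ of height at most $n$ in two ways. Those that occur in $A$ form a fixed finite list, and we interpret them by $E^k_\alpha$. We interpret each of the others by the function that sends $p$ to $V(\mathrm{dec}^k_\alpha(p),\emptyset)$ when this is defined, and to the default element otherwise. This family of functions exists by bounded separation.

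Extend $V$ accordingly to the wffs of level at most $k$ and height at most $n$. Every Disquotation axiom in $\pi$ receives value $1$, since its right side lies in the domain of $V$. As in Lemma 5.1.1, $A(\bar m)$ therefore receives value $1$. All constants of the fixed formula $A$ have their intended interpretations, so $A^Z(m)$ follows by unwinding the clauses for its subwffs. □

## 6 Some Metatheorems

Fix $1\le k\le\infty$ and a general model $M$ of $\mathcal R_k$. Then $M_\epsilon$ is a model of PA, and induction holds for every predicate in $M_{\epsilon\to o}$. The actual numbers, types, and wffs are called *standard*.

### 6.1 Values of Nonstandard Terms

An *$M$-type* is an element of $M_\epsilon$ that $M$ regards as a type, and *$M$-wffs* are defined likewise. An *$M$-theorem* is an element that satisfies $\mathsf{Thm}$ in $M$. An *$M$-term* is a closed $M$-wff whose level is a standard number less than $k$. Its type and length may be nonstandard.

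If $c$ is an $M$-term of level $l$ and standard type $\alpha$, put

$$\|c\|=\mathsf{ev}^{l+1}_\alpha(c)\in M_\alpha .$$

For a standard term $c$, Disquotation shows that $\|c\|$ is the value of $c$ in $M$.

### 6.2 Transfer

**Lemma 6.2.1 (Transfer).**

1. *$\|\bar m\|=m$ for all $m\in M_\epsilon$.*
2. *For standard $\alpha$, $1\le j\le k$, and $m\in M_\epsilon$, we have $\mathsf{ev}^j_\alpha(m)=\|\mathrm{dec}^j_\alpha(m)\|$ in $M$.*
3. *Let $B(u_1,\dots,u_s)$ be a standard formula of level $0$ with no other free variables, and let $c_1,\dots,c_s$ be $M$-terms of the corresponding types. If $B(c_1,\dots,c_s)$ is an $M$-theorem, then $M\models B(\|c_1\|,\dots,\|c_s\|)$.*

**Proof.** Use the Disquotation axioms as they are seen in $M$.

For part 1, let $c$ be the numeral $\bar m$. Then $\mathsf{ev}^1_\epsilon\,\bar c=\bar m$ is an $M$-theorem. For part 2, let $c=\mathrm{dec}^j_\alpha(m)$ have level $l$. Then $\mathsf{ev}^j_\alpha\,\bar m=\mathsf{ev}^{l+1}_\alpha\,\bar c$ is an $M$-theorem. For part 3, let $c_i$ have level $l_i$. Then $B(\mathsf{ev}^{l_1+1}\bar c_1,\dots,\mathsf{ev}^{l_s+1}\bar c_s)$ is an $M$-theorem.

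Each of these $M$-theorems is a numerical instance of a standard formula of level at most $k$. Reflection gives the result. □

## 7 Completeness

We keep $k$ and $M$ as in section 6. We first give $M$ domains at its nonstandard types. We then merge domains into a universe of sets, and finally recover $M$ as the type hierarchy of that universe.

### 7.1 Extension Lemma

Let $\mathcal L$ be the many-sorted first-order language with equality that has:

- a sort for every $M$-type;
- an application symbol from sorts $\alpha\to\beta$ and $\alpha$ to sort $\beta$, for all $M$-types $\alpha,\beta$;
- a constant for every $M$-term.

Formulas of $\mathcal L$ are finite in the ordinary sense. Each formula $\theta$ has an evident transcription $\theta^\#$ as an $M$-wff of type $o$. Its level is standard and less than $k$.

**Lemma 7.1.1 (Extension Lemma).** *If $M$ is countable, there is a countable $\mathcal L$-structure $N$ with the following properties.*

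- **(N1)** *$N_\alpha=M_\alpha$ for every standard $\alpha$, with the same application. Moreover, $c^N=\|c\|$ for every $M$-term $c$ of standard type.*
- **(N2)** *For every $\mathcal L$-sentence $\theta$, $N\models\theta$ if and only if $\|\theta^\#\|=T$.*

**Proof.** Let $\theta(\vec x)$ be an $\mathcal L$-formula whose free variables are among $\vec x$, all of standard sorts. Its bound variables and constants may have any sorts. The $M$-term $p_\theta=\lambda\vec x\,\theta^\#$ has standard type. Say that $\theta$ *holds of* $\vec a$ if $\|p_\theta\|\,\vec a=T$ in $M$.

The following are $M$-theorems.

1. $\forall\vec y\,[p_{\theta'}\,\vec y\equiv p_\theta\,y_{f(1)}\cdots y_{f(r)}]$, where $\theta'(\vec y)$ results from $\theta(x_1,\dots,x_r)$ by substituting $y_{f(i)}$ for $x_i$ without capture.
2. $\forall\vec x\,[p_{\neg\theta}\,\vec x\equiv\neg p_\theta\,\vec x]$ and $\forall\vec x\,[p_{\theta\wedge\eta}\,\vec x\equiv[p_\theta\,\vec x\wedge p_\eta\,\vec x]]$.
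3. $\forall\vec x\,[p_{\exists y\theta}\,\vec x\equiv\exists y\ p_\theta\,\vec x\,y]$, when $y$ has standard sort.
4. $\forall\vec x\ p_\theta\,\vec x$, when $\theta$ is logically valid.

The first three follow by $\beta$-conversion. For the fourth, transcribe a first-order derivation of $\theta$. It has finitely many steps, and each becomes an instance of a derived rule of $\mathcal Q_0$. By Transfer, all four statements hold in $M$ when each term $p$ is replaced by $\|p\|$.

Add a constant $\dot a$ for every element $a$ of every domain of $M$. Let $\Gamma$ consist of the sentences $\theta(\dot a_1,\dots,\dot a_r)$ such that $\theta$ holds of $\vec a$. By statement 1, membership in $\Gamma$ does not depend on how a sentence is written in this form. By statements 2 and 4, $\Gamma$ is a complete consistent theory. By statement 3, if $\exists y\,\theta(y)\in\Gamma$ and $y$ has standard sort $\alpha$, then $\theta(\dot a)\in\Gamma$ for some $a\in M_\alpha$.

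So none of the sets $\{y\ne\dot a:a\in M_\alpha\}$, for standard $\alpha$, is implied over $\Gamma$ by a formula consistent with $\Gamma$. The omitting types theorem says that a consistent theory in a countable language has a countable model omitting any countable family of such sets [4, §2.2]. Its Henkin proof applies equally to many-sorted languages. Hence $\Gamma$ has a countable model $N$ in which every element of standard sort is named by some $\dot a$.

For the formulas $x=y$ and $x\,y=z$ at standard sorts, $p_\theta$ is a standard term. It follows that $a\mapsto\dot a^N$ is a bijection at each standard sort and preserves application. We identify $a$ with $\dot a^N$.

If $c$ has standard type and $\theta(x)$ is $c=x$, then $p_\theta\,c$ is an $M$-theorem. By Transfer, $\theta$ holds of $\|c\|$. This proves (N1). Property (N2) is the definition of $\Gamma$ for sentences without the new constants. □

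In sections 7.1–7.4, $N$ is any structure satisfying (N1) and (N2). Countability is not used again in these sections.

**Lemma 7.1.2 (Properties of the Extension).**

1. *If $\theta$ is an $\mathcal L$-sentence and $\theta^\#$ is an $M$-theorem, then $N\models\theta$. In particular, $(c\,d)^N=c^Nd^N$, and $M$-provably equal $M$-terms have the same denotation.*
2. *$N$ is extensional. The relation defined by an $\mathcal L$-formula $\theta(\vec x)$ is denoted by the $M$-term $\lambda\vec x\,\theta^\#$. Every function from $N_\alpha$ to $N_\beta$ that is $\mathcal L$-definable with parameters is given by an element of $N_{\alpha\to\beta}$.*
3. *For standard $j$ with $1\le j<k$, every $M$-type $\alpha$, and every $m\in M_\epsilon$,*
$$(\mathsf{ev}^j_\alpha)^N(m)=\mathrm{dec}^j_\alpha(m)^N.$$
4. *Let $\theta_n$, for $n\in M_\epsilon$, be $\mathcal L$-sentences. Suppose that $\theta_n^\#=g(n,p)$ in $M$, where $g$ is primitive recursive and $p$ is fixed, and that all levels are below a fixed standard $j\le k$. Then $\{n:N\models\theta_n\}$ belongs to $M_{\epsilon\to o}$.*

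**Proof.** Part 1 follows from (N2) and Transfer. Part 2 follows from part 1, since extensionality, $\beta$-conversion, and the definition of a function by description are $M$-theorems at all $M$-types. For part 3, apply part 1 to the Disquotation axiom for $m$ and use $\bar m^N=m$. For part 4, (N2) and Transfer show that the set is given in $M$ by $\lambda n\ \mathsf{ev}^j_o(\mathsf g\,n\,p)$. □

Part 4 lets us prove such a family of sentences by induction on $n$, or on $M$-types or $M$-terms. We call this *induction in $M$*.

### 7.2 A Universe of Sets

For $n\in M_\epsilon$, put $\tau_0=\epsilon$, $\tau_{n+1}=\tau_n\to o$, and $U_n=N_{\tau_n}$. Define $M$-terms $i_n:\tau_n\to\tau_{n+1}$ of level $0$ by primitive recursion:

$$i_0=\lambda x\,\lambda y\,[y<x],\qquad i_{n+1}=\lambda X\,\lambda y\,\exists x\,[X\,x\wedge y=i_n\,x].$$

For $n\le p$, let $i_{n,p}:\tau_n\to\tau_p$ be the composite of these terms. Induction in $M$ shows that the following hold in $N$:

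- each $i_{n,p}$ is injective;
- $i_{p,q}\circ i_{n,p}=i_{n,q}$;
- $i_{n+1,p+1}X$ is the image of $X$ under $i_{n,p}$.

Let $W$ be the direct limit of the $U_n$. We regard it as their increasing union. For $a\in U_n$ and $b\in U_{n+1}$, declare $a$ to be a *member* of $b$ when $b\,a=T$. The three facts above show that this is independent of $n$, and that every member of an element of $U_{n+1}$ lies in $U_n$. Hence $W$ is extensional, because $N$ is.

Conversely, suppose that $b\in U_{p+1}$, $p\ge n$, and all members of $b$ lie in $U_n$. Then $b$ has the same members as $\lambda x\,b(i_{n,p}x)\in U_{n+1}$. Thus

$$U_{n+1}=\{b\in W:\text{every member of $b$ lies in }U_n\}.\tag{1}$$

Let $u_n\in U_{n+1}$ be the denotation of $\lambda x_{\tau_n}T$, whose members are the elements of $U_n$. Interpret $\omega$ as $u_0$. For $b\in U_{n+1}$, interpret $\wp(b)$ as

$$\lambda x_{\tau_{n+1}}\,\forall z\,[x\,z\supset b\,z]\ \in U_{n+2}.$$

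By (1), its members are exactly the subsets of $b$ in $W$. So $\wp$ is well defined, Power Set holds, and $\wp(u_n)=u_{n+1}$.

### 7.3 Definability Lemma

The next lemma replaces each block of unbounded quantifiers by one level of evaluation.

**Lemma 7.3.1 (Definability).** *For every $\varphi(x_1,\dots,x_r)\in\Phi_j$ there is a primitive recursive function $n\mapsto\varphi_n$, independent of $M$, with the following properties. The term $\varphi_n$ has level at most $j$ and type $\tau_n\to\cdots\to\tau_n\to o$, with $r$ arguments.*

1. *If $j<k$, then for all $n\in M_\epsilon$ and $\vec a\in U_n$, we have $W\models\varphi(\vec a)$ if and only if $\varphi_n^N\,\vec a=T$.*
2. *If $j\le k$ and $n$ is standard, the same holds with the value of $\varphi_n$ in $M$.*

**Proof.** We use induction on the construction of $\varphi$ in the metatheory, treating all $n$ at once.

**Case 1:** $\varphi$ is atomic. Each set-theoretic term has the form $\wp^s(x)$ or $\wp^s(\omega)$. For arguments in $U_n$, its value lies in $U_{n+s+1}$ and is computed by the wffs of level $0$ given in section 7.2. Lift the two sides of $\varphi$ by inclusions, and use equality or application.

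**Case 2:** $\varphi$ is formed by a connective. Use the same connective.

**Case 3:** $\varphi$ is $\exists y\in t\ \psi$, where $t$ has $s$ occurrences of $\wp$. For arguments in $U_n$, all members of $t$ lie in $U_{n+s}$. Let $\chi$ be $y\in t\wedge\psi$, which is covered by the induction hypothesis and Cases 1 and 2. Put

$$\varphi_n=\lambda\vec x\ \exists y_{\tau_{n+s}}\ \chi_{n+s}\,(i_{n,n+s}x_1)\cdots(i_{n,n+s}x_r)\,y .$$

Bounded universal quantifiers are dual.

In these three cases, part 1 follows from Lemma 7.1.2. For part 2, the indices $n+s$ remain standard, so (N1) applies.

**Case 4:** $\varphi$ is $\exists\vec y\,\psi$ with $\psi\in\Phi_{j-1}$. Define the primitive recursive function

$$g(n,m)=\lambda\vec x\ \exists\vec y_{\tau_{n+m}}\ \psi_{n+m}\,(i_{n,n+m}x_1)\cdots(i_{n,n+m}x_r)\,\vec y .$$

This term has level less than $j$. Its type $\sigma$ is the type required for $\varphi_n$ and does not depend on $m$. Put

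$$\varphi_n=\lambda\vec x\ \exists m_\epsilon\ \big[\mathsf{ev}^j_\sigma(\mathsf g\,\bar n\,m)\ \vec x\,\big].$$

In both parts we have $j-1<k$, so part 1 applies to $\psi$. Any tuple from $W$ lies in some $U_{n+m}$. Therefore

$$W\models\varphi(\vec a)\quad\text{if and only if}\quad g(n,m)^N\,\vec a=T\ \text{ for some }m\in M_\epsilon .$$

For part 1, Lemma 7.1.2(3) gives $(\mathsf{ev}^j_\sigma)^N(g(n,m))=g(n,m)^N$. By (N1), the quantifier $\exists m_\epsilon$ ranges over $M_\epsilon$ in $N$, and $\mathsf g$ computes there the same function as in $M$.

For part 2, the type $\sigma$ is standard. Transfer and (N1) then give $\mathsf{ev}^j_\sigma(g(n,m))=\|g(n,m)\|=g(n,m)^N$ in $M$. The required equivalence follows in both parts. □

**Lemma 7.3.2.** *$W\models Z_k+\mathsf{Lim}$. The natural numbers of $W$ are those of $M$, with the same primitive recursive functions, and $P_n^W=u_n$ for all $n\in M_\epsilon$.*

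**Proof.** Extensionality and Power Set were checked in section 7.2.

For separation with parameters, let $\varphi\in\Phi_j$ with $j<k$, and let $b,\vec a\in U_n$. Let $\chi(b,\vec a,x)$ be $x\in b\wedge\varphi(x,\vec a)$. By part 1 of Lemma 7.3.1, $\chi_n^N\,b\,\vec a\in U_{n+1}$ is the required subset of $b$. Pairing and Union follow by bounded separation from a suitable $u_n$.

For schema 4 with finite $k$, let $\varphi(x)\in\Phi_k$ and let $m$ be standard. By part 2 of Lemma 7.3.1, the value of $\varphi_m$ in $M$ is the required subset of $u_m=\wp^m(\omega)$. It lies in $M_{\tau_{m+1}}=U_{m+1}$.

The members of $m\in U_0$ are the numbers less than $m$, so $u_0$ is inductive. If $b$ is inductive, then $b\cap u_0$ belongs to $U_1=M_{\epsilon\to o}$, contains $0$, and is closed under successor. It therefore equals $u_0$. This proves Infinity.

The graph of a primitive recursive function of $W$ is given by a bounded formula, so it is a relation of $M$. It satisfies the same recursion equations as the corresponding function of $M$, and the two agree by induction.

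Finally, $y=P_n$ is bounded. By Lemma 7.3.1, the statements $W\models u_n=P_n$ therefore form a family to which induction in $M$ applies. The induction step is $\wp(u_n)=u_{n+1}$. Every element of $W$ is a member of some $u_n$, so $\mathsf{Lim}$ holds. □

In particular, $W$ and $M$ agree about types, wffs, and proofs.

### 7.4 Recovering the Types

By primitive recursion on $M$-types, we define $M$-terms $h_\alpha:\alpha\to\tau_{r(\alpha)}$ of level $0$. Let $h_\epsilon$ be the identity, and let $h_o$ send $F,T$ to $0,1$.

For $\alpha\to\beta$, put $n=\max(r(\alpha),r(\beta))$, and let $\pi(z,x,y)$ be the bounded formula $z=(x,y)$. Omitting the inclusions into $\tau_{n+2}$, put

$$h_{\alpha\to\beta}=\lambda f\ \lambda z_{\tau_{n+2}}\ \exists x_\alpha\ \pi_{n+2}\ z\ (h_\alpha x)\ (h_\beta(f\,x)).$$

Thus $h_{\alpha\to\beta}f$ is the set in $W$ whose members are the pairs $(h_\alpha a,h_\beta(f\,a))$ with $a\in N_\alpha$.

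**Lemma 7.4.1.** *For every $M$-type $\alpha$, the map $h_\alpha$ is a bijection from $N_\alpha$ onto the members of $D^W_\alpha$. These bijections preserve application.*

**Proof.** The condition $z\in D_\alpha$ is expressed by a bounded formula in $z$, $\alpha$, and $P_{r(\alpha)}$. By Lemmas 7.3.1 and 7.3.2, the assertion for $\alpha$ is therefore an $\mathcal L$-sentence of level $0$ computed primitive recursively from $\alpha$. We use induction in $M$. The base types are immediate.

Assume the assertion for $\alpha$ and $\beta$. Then $h_{\alpha\to\beta}f$ is a function in $W$ from $D_\alpha$ to $D_\beta$ that sends $h_\alpha a$ to $h_\beta(f\,a)$. Injectivity follows from extensionality in $N$.

For surjectivity, let $G$ be a member of $D^W_{\alpha\to\beta}$. By Lemma 7.3.1, the relation $W\models(h_\alpha a,h_\beta b)\in G$ between $a$ and $b$ is $\mathcal L$-definable with parameter $G$. It is a function from $N_\alpha$ to $N_\beta$. By Lemma 7.1.2(2), it is given by some $f\in N_{\alpha\to\beta}$, and then $h_{\alpha\to\beta}f=G$. □

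**Lemma 7.4.2.** *For every $M$-term $c$ of type $\alpha$, we have $h_\alpha(c^N)=|c|^W$.*

**Proof.** Call $c$ *correct* if this equation holds. Fix a standard $j<k$. If $c$ has level at most $j$ and height $n$, correctness says that

$$W\models\mathrm{Val}^*_j(c,\ h_\alpha(c^N),\ u_n).$$

Since $\mathrm{Val}^*_j\in\Phi_j$, Lemma 7.3.1 expresses this as an $\mathcal L$-sentence of level at most $j$, computed primitive recursively from $c$. So induction in $M$ applies to correctness.

Correctness is preserved by application, by Lemma 7.4.1. The constants $\mathsf Q_\alpha$, $0$, and $\mathsf s$ are correct. So are the combinators

$$\lambda x\,\lambda y\,x\qquad\text{and}\qquad\lambda f\,\lambda g\,\lambda x\,[f\,x\,(g\,x)]$$

at all $M$-types. In each case the denotation in $N$ and the value in $W$ are determined by the same equations.

By bracket abstraction, PA proves that every term $c$ of level at most $j$ is provably equal in $\mathcal D_j$ to a term built by application from these combinators and the constants of $c$. The two terms have the same denotation in $N$ by Lemma 7.1.2(1), and the same value in $W$ by Lemma 5.1.1. Induction in $M$ now gives the following principle:

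> If all constants in a primitive recursive set of constants of level at most $j$ are correct, then so is every $M$-term whose constants lie in that set.

Apply this first to the constants $\mathsf Q_\alpha$, $0$, and $\mathsf s$. It shows that every $\bot_\alpha$ is correct. The Description axioms then show that every $\iota_\alpha$ is correct. Hence all $M$-terms of level $0$ are correct.

Now suppose that $1\le j<k$ and all $M$-terms of level less than $j$ are correct. By Lemma 7.1.2(3), for every $m\in M_\epsilon$,

$$h_\alpha\big((\mathsf{ev}^j_\alpha)^N(m)\big)=h_\alpha\big(\mathrm{dec}^j_\alpha(m)^N\big)=|\mathrm{dec}^j_\alpha(m)|^W=|\mathsf{ev}^j_\alpha|^W(m).$$

So every $\mathsf{ev}^j_\alpha$ is correct, and the principle covers all $M$-terms of level $j$. Induction on the standard number $j$ completes the proof. □

### 7.5 Completeness Theorem

**Theorem 7.5.1 (Representation).** *Let $1\le k\le\infty$. Every countable general model $M$ of $\mathcal R_k$ is isomorphic to $\mathrm{Ty}_k(W)$ for a countable model $W$ of $Z_k+\mathsf{Lim}$.*

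**Proof.** Take $N$ from the Extension Lemma and $W$ from section 7.2. Then $W$ is countable, and it satisfies $Z_k+\mathsf{Lim}$ by Lemma 7.3.2.

For standard $\alpha$, the maps $h_\alpha$ are bijections from $M_\alpha$ onto the domains of $\mathrm{Ty}_k(W)$, and they preserve application. They preserve the constants of level $0$ by Lemma 7.4.2. For $1\le j\le k$ and $m\in M_\epsilon$, Transfer, (N1), and Lemma 7.4.2 give

$$h_\alpha(\mathsf{ev}^j_\alpha(m))=h_\alpha\big(\mathrm{dec}^j_\alpha(m)^N\big)=|\mathrm{dec}^j_\alpha(m)|^W=(E^j_\alpha)^W(m).$$

So they preserve evaluation as well. □

**Theorem 7.5.2 (Completeness).** *Let $1\le k\le\infty$, and let $A$ be a sentence of level at most $k$. The following are equivalent.*

1. $\mathcal R_k\vdash A$.
2. $Z_k\vdash A^Z$.
3. $Z_k+\mathsf{Lim}\vdash A^Z$.

*In particular, $\mathcal R_k$ is consistent if and only if $Z_k$ is.*

**Proof.** Soundness shows that statement 1 implies statement 2, which trivially implies statement 3. If statement 1 fails, Henkin's theorem gives a countable general model of $\mathcal R_k$ in which $A$ is false. Theorem 7.5.1 then gives a model of $Z_k+\mathsf{Lim}$ in which $A^Z$ is false. □

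Together with Soundness, these two theorems prove parts 1 and 2 of the Main Theorem.

## 8 Applications

### 8.1 Set Theory inside Type Theory

For a set-theoretic sentence $\varphi$, let $\varphi^*$ be the sentence $\varphi_0$ of Lemma 7.3.1. If $\varphi\in\Phi_k$, then $\varphi^*$ has level at most $k$.

**Theorem 8.1.1 (Inverse Translation).** *Let $1\le k\le\infty$, and let $\varphi$ be a sentence in $\Phi_k$, or any sentence if $k=\infty$.*

1. *$Z_k+\mathsf{Lim}\vdash\varphi\leftrightarrow(\varphi^*)^Z$.*
2. *$\mathcal R_k\vdash\varphi^*$ if and only if $Z_k+\mathsf{Lim}\vdash\varphi$.*
3. *$\mathcal R\vdash A\equiv(A^Z)^*$ for every sentence $A$ of type theory.*

**Proof.** Let $W\models Z_k+\mathsf{Lim}$ and $M=\mathrm{Ty}_k(W)$. For each $M$-type $\alpha$, let $N_\alpha$ consist of the members of $D^W_\alpha$, and put $c^N=|c|^W$. Property (N1) holds by the definition of $E^j_\alpha$. Property (N2) follows by induction on $\mathcal L$-formulas from the clauses for tables. Let $W'$ be the universe built from $N$ in section 7.2.

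Inside $W$, define bijections $e_n:D_{\tau_n}\to P_n$ by

$$e_0(m)=m,\qquad e_{n+1}(X)=\{e_n(x):X(x)=1\}.$$

They turn application into membership. Induction in $W$ shows that they commute with the values of the inclusion terms. By $\mathsf{Lim}$, they induce an isomorphism from $W'$ onto $W$.

Part 2 of Lemma 7.3.1 now shows that $W\models\varphi$ if and only if $M\models\varphi^*$. This proves part 1. Part 2 follows from part 1 and Theorem 7.5.2. For part 3, apply part 1 to $A^Z$ and use Theorem 7.5.2 again. □

This proves part 3 of the Main Theorem. For example, "for every $n$, no cardinality lies strictly between those of $P_n$ and $P_{n+1}$" becomes a single sentence of level $1$.

### 8.2 The Axiom of Choice

**Corollary 8.2.1.** *Add the sentences $\exists f\,\forall p\,[\exists x_\alpha\,p\,x\supset p\,(f\,p)]$, for all $\alpha$, to the base system and hence to the definition of $\mathsf{Thm}$. Add the axiom of choice to $Z_k$. Then the Main Theorem remains true.*

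**Proof.** With choice, the new axioms have value $1$ in every table that covers them, so the soundness proofs are unchanged. In section 7, $N$ satisfies the new axiom at every $\tau_n$, by Lemma 7.1.2(1). The graph of a witnessing function gives a choice function in $W$ for the nonempty subsets of $P_n$. By $\mathsf{Lim}$, $W$ satisfies the axiom of choice. □

### 8.3 The Hierarchy of Levels

**Corollary 8.3.1.** *For every finite $k\ge0$, $\mathcal R_{k+1}$ proves the consistency of $\mathcal R_k$.*

**Proof.** Work in $Z_{k+1}$. A proof in $\mathcal R_k$ is covered by one $(k,n)$-table. Each Reflection axiom in it has value $1$, since an instance $A(\bar m)$ that is provable in $\mathcal D$ has value $1$ by Lemmas 4.2.1 and 5.1.1. As in Lemma 5.1.1, every line of the proof has value $1$, so the last line is not $F$. Now apply Theorem 7.5.2 to the consistency statement. □

In particular, $\mathcal R_1$ proves the consistency of $\mathcal R_0$, which is Church's type theory with its own uniform reflection schema.

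### 8.4 Truth Predicates

Fix a type $\gamma$. Define $\mathcal D^\gamma$ and $\mathcal R^\gamma$ just as $\mathcal D$ and $\mathcal R$, but in the language whose only evaluation constants are $\mathsf{ev}^1_\gamma,\mathsf{ev}^2_\gamma,\dots$. Decoding and provability now refer to this language. The case $\gamma=o$ is Tarski's hierarchy of truth predicates over the full theory of types.

**Theorem 8.4.1.** *For every type $\gamma$, $\mathcal R_1$ proves the consistency of $\mathcal R^\gamma$.*

**Proof.** Work in $Z_1$, and let $\delta=\epsilon\to\epsilon\to\gamma$. Given a term $c$ of the restricted language, replace each $\mathsf{ev}^j_\gamma$ by $f\,\bar j$ for a fresh variable $f_\delta$, and abstract on $f$. The result $c^\flat$ has level $0$.

The function $E^1_{\delta\to\gamma}$ is a set. So we can define $G\in D_\delta$ by recursion, giving $G(0)$ the default value and putting

$$G(j)(m)=E^1_{\delta\to\gamma}\big(\mathrm{dec}^j_\gamma(m)^\flat\big)(G_{<j})\qquad(j\ge1).$$

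Here $G_{<j}$ agrees with $G$ below $j$ and has the default value elsewhere. If $c$ has level less than $j$, then $|c^\flat|(G)$ depends only on the values of $G$ below $j$. Hence $G(j)(m)=|\mathrm{dec}^j_\gamma(m)^\flat|(G)$.

Call a sentence $A$ *true* if $|A^\flat|(G)=1$. The last equation makes every Disquotation axiom true. The argument of Lemma 5.1.1, in a table of level $0$ with $f$ held at $G$, shows that every sentence provable in $\mathcal D^\gamma$ is true. So the Reflection axioms are true, and the same argument shows that every sentence provable in $\mathcal R^\gamma$ is true. Since $F$ is not true, $\mathcal R^\gamma$ is consistent. Theorem 7.5.2 transfers this conclusion to $\mathcal R_1$. □

## 9 Conclusion

### 9.1 Summary of Results

Stratified disquotation for closed terms at all types is conservative over Church's type theory with natural numbers. One uniform reflection schema over it gives exactly the sentences that Zermelo set theory proves true in the standard model. The equivalence holds at every positive level, extends to countable models, and is preserved by adding choice. With $\mathsf{Lim}$ added on the set-theoretic side, the two theories translate into each other.

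### 9.2 Significance of Results

The Strength Problem has a sharp answer, and the strength arises only in combination. Disquotation alone adds nothing (Lemma 4.2.1). Reflection alone stays below our first level (Corollary 8.3.1), and so does reflection with a whole hierarchy of truth predicates (Theorem 8.4.1). Reflection with evaluation at all types covers exactly the distance from type theory to Zermelo set theory.

The Adequacy Problem has an equally short answer. Any further law of evaluation that is expressible in our language and that $Z$ can verify is already a theorem of $\mathcal R$. No compositional or substitution axioms for evaluation need to be postulated.

### 9.3 Related Work

**Quotation and Evaluation.** Global typed evaluation, and the quotation of wffs that themselves contain evaluations, are taken from Farmer [7]. The systems in [3, 8] evaluate open wffs, but only evaluation-free ones. Harrison [13] surveys reflection in theorem proving and the question of what it adds.

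**Reflection and Theories of Truth.** Kreisel and Lévy [17] showed that PA is a weak arithmetic together with its uniform reflection schema, and Leivant [18] refined this level by level. Our theorem has the same form, with separation in place of induction.

Over arithmetic, Halbach [11] and Horsten and Leigh [15] showed that reflection converts disquotational truth into compositional truth. Fischer, Nicolai, and Horsten [10] developed this in a nonclassical setting. Lemma 6.2.1 uses their idea. Enayat [6] studies Tarskian truth over set theory itself.

**Type Theory and Set Theory.** Kemeny [16] showed that Zermelo set theory proves the consistency of type theory. Type theory with infinity is equiconsistent with Zermelo set theory restricted to bounded separation; see Mathias [19] for proofs and history. Merging types by image maps, as in section 7.2, is a standard device. So is the use of omitting types to fix the numbers of a model, which goes back to Henkin and Orey.

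Earlier type theories that reach full Zermelo set theory enlarge the system of types. Miquel [20] uses a pure type system with four sorts. Degen and Johannsen [5] use transfinite cumulative types and an infinitary rule. Button and Trueman [2] strengthen that interpretation and point out that it is neither faithful nor mutual. The system $\mathcal R$ keeps Church's types, has finite proofs, and is matched in both directions.

### 9.4 Future Work

Three questions are left open.

1. What is the strength of reflection over an unstratified evaluation operator whose disquotation law is restricted to positive formulas, as in Halbach [12]?
2. Does the correspondence extend to the evaluation of open wffs in [7, 8], where a formula can depend on infinitely many variables?
3. Does it extend to the polymorphism and type definitions of HOL?

## References

[1] P. B. Andrews. *An Introduction to Mathematical Logic and Type Theory: To Truth through Proof*. Second edition, Kluwer, 2002.

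[2] T. Button and R. Trueman. Against cumulative type theory. *Review of Symbolic Logic* 15, 2022. arXiv:2108.04582.

[3] J. Carette, W. M. Farmer, and P. Laskowski. HOL Light QE. *Interactive Theorem Proving*, 2018. arXiv:1802.00405.

[4] C. C. Chang and H. J. Keisler. *Model Theory*. Third edition, North-Holland, 1990.

[5] W. Degen and J. Johannsen. Cumulative higher-order logic as a foundation for set theory. *Mathematical Logic Quarterly* 46, 2000.

[6] A. Enayat. Tarskian truth theories over set theory. arXiv:2604.03825, 2026.

[7] W. M. Farmer. Simple type theory with undefinedness, quotation, and evaluation. arXiv:1406.6706, 2014; version of 1 December 2016.

[8] W. M. Farmer. Incorporating quotation and evaluation into Church's type theory. *Information and Computation* 260, 2018. arXiv:1612.02785.

[9] S. Feferman. Transfinite recursive progressions of axiomatic theories. *Journal of Symbolic Logic* 27, 1962.

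[10] M. Fischer, C. Nicolai, and L. Horsten. Iterated reflection over full disquotational truth. *Journal of Logic and Computation* 27, 2017. arXiv:1703.02301.

[11] V. Halbach. Disquotational truth and analyticity. *Journal of Symbolic Logic* 66, 2001.

[12] V. Halbach. Reducing compositional to disquotational truth. *Review of Symbolic Logic* 2, 2009.

[13] J. Harrison. Metatheory and reflection in theorem proving: A survey and critique. Technical Report CRC-053, SRI Cambridge, 1995.

[14] L. Henkin. Completeness in the theory of types. *Journal of Symbolic Logic* 15, 1950.

[15] L. Horsten and G. E. Leigh. Truth is simple. *Mind* 126, 2017.

[16] J. G. Kemeny. *Type-Theory vs. Set-Theory*. PhD thesis, Princeton University, 1949.

[17] G. Kreisel and A. Lévy. Reflection principles and their use for establishing the complexity of axiomatic systems. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 14, 1968.

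[18] D. Leivant. The optimality of induction as an axiomatization of arithmetic. *Journal of Symbolic Logic* 48, 1983.

[19] A. R. D. Mathias. The strength of Mac Lane set theory. *Annals of Pure and Applied Logic* 110, 2001.

[20] A. Miquel. λZ: Zermelo's set theory as a PTS with 4 sorts. *Types for Proofs and Programs*, LNCS 3839, 2006.

[21] A. Tarski. Der Wahrheitsbegriff in den formalisierten Sprachen. *Studia Philosophica* 1, 1935.
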